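\documentclass{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\Proj}{\mathcal{P}}
\newcommand{\Alloc}{\mathcal{A}}
\newcommand{\AllocEx}{\mathcal{A}_{\mathit{EX}}}
\newcommand{\prof}{\boldsymbol{A}}
\newcommand{\profB}{\boldsymbol{B}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\greedy}{F_{\mathit{greed}}}
\newcommand{\cmax}{c_{\max}}
\newcommand{\Range}{\mathcal{R}}
\newcommand{\Fam}{\mathcal{Y}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Far Are Participatory Budgeting Rules from Being Maximum Likelihood Estimators?}
\author{Claude}
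\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rey and Endriss showed that the greedy rule for participatory budgeting, Sequential Phragm\'en and the Method of Equal Shares are not maximum likelihood estimators (MLEs). We determine how much their outcomes must change, in the worst case, to obtain an MLE. For the greedy rule with $m$ projects, the answer is $\Theta(\log m)$ times the cost of the most expensive project, when the noise model may choose which allocations are possible ground truths. The lower bound needs only two almost equal costs, although with equal costs the rule is an MLE. If costs differ by a factor of less than two, the upper bound also holds when the possible ground truths are exactly the exhaustive allocations. The two proportional rules are much further away: even with unit costs, no MLE can guarantee to have more than one project in common with either of them.
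\end{abstract}

\section{Introduction}

In \emph{participatory budgeting} (PB), voters choose which of a number of costly projects to fund from a common budget. If some selection of projects is objectively best, and ballots are noisy observations of it, then it is natural to select the allocation that makes the observed ballots most likely. A rule that does so for some noise model is a \emph{maximum likelihood estimator} (MLE).

\citet{RE23} asked which PB rules can be read in this way. Their answer is negative for the greedy cost approval rule, which funds projects in order of popularity and is used by most cities. It is also negative for two prominent proportional rules, Sequential Phragm\'en and the Method of Equal Shares (MES). Each of these results rests on an example with at most four projects in which the rule violates \emph{weak reinforcement}, a property of all MLEs.

Such examples do not tell us how large the failure is. A rule that always agrees with an MLE, except on a project or two, would have an epistemic justification for most purposes. For the greedy rule there are good reasons to expect just this. With unit costs and exhaustive ground truths it is an MLE \citep{RE23}. Knapsack voting, its relative for divisible projects, is an MLE too \citep{GKSA19}. The only obstacle thus appears to be the rounding that takes place when the money runs out, and this rounding involves no more than the cost of one project. We show that this expectation is wrong, though only by a logarithmic factor.

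\paragraph{Contribution.}
We measure the distance from a given rule to an MLE by the \emph{shortfall}: the cost of the projects that the rule funds and the MLE does not, in units of the largest project cost and in the worst case over profiles.

We first consider Sequential Phragm\'en and MES on unit-cost instances with a budget of $k\geq 3$ projects and sufficiently many projects to choose from. Every rule satisfying weak reinforcement sometimes returns an allocation that shares at most one project with the $k$ selected by Sequential Phragm\'en. The same is true for MES, on a profile where it selects $k-1$ projects (Theorem~\ref{thm:prop}). One shared project can be guaranteed, so this is as far as the two impossibility results can be pushed.

Our main result is about the greedy rule. On certain instances with $m$ projects and only two costs, whose ratio tends to~$1$, every MLE has shortfall $\Omega(\log m)$ (Theorem~\ref{thm:lower}). This holds for every noise model with independent and identically distributed ballots, and for every set of possible ground truths. Weak reinforcement cannot prove such a bound, because it is compatible with a shortfall below~$2$ (Proposition~\ref{prop:wr}). We use a counting argument about the polytope of log-likelihood vectors instead.

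The bound is tight. On every instance, with arbitrary costs, an MLE over a suitable set of ground truths has shortfall $O(\log m)$ (Theorem~\ref{thm:upper}). If costs differ by a factor of less than two, that set can be taken to consist of all exhaustive allocations.

\paragraph{Related work.}
\citet{CS05} asked which voting rules are MLEs and introduced the reinforcement argument. \citet{Piv13} relates MLEs to additive scoring rules in general. For PB, the closest results are those of \citet{RE23} and \citet{GKSA19} described above. We know of no earlier bound on the distance between these three rules and the class of all MLEs, beyond what the small counterexamples give. \citet{HIEX26} obtain quantitative epistemic results of another kind: they fix a model of signals and bound the expected quality of the selected projects.

Rules have also been compared through the welfare or representation that they achieve \citep{LS20,FMVG22}. In that sense the greedy rule is optimal up to one project \citep{Dan57}. Allocations of similar welfare can be disjoint, however, so such guarantees do not bound the shortfall. For committee elections, reinforcement itself is compatible with proportionality \citep{LS21}, and a recent preprint shows that without neutrality it can be combined with justified representation in polynomial time \citep{Cons26}. Theorem~\ref{thm:prop} shows that none of these rules can stay close to Sequential Phragm\'en or MES.

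We use several standard tools, namely a product Ramsey argument \citep{GRS90}, and density iteration and maximal dissociated sets from additive combinatorics \citep{TV06}. Our upper bound optimises exactly over a restricted range, an idea familiar from mechanism design \citep{DN10}. That range resembles the sparse sets meeting all subcubes studied by \citet{AKS07}.

\section{Preliminaries}

We use the model of \citet{RE23} and add to it a measure of the distance between rules. Logarithms in our bounds are to base~$2$.

\subsection{Participatory Budgeting}

An \emph{instance} $I=\langle\Proj,c,b\rangle$ has a set $\Proj$ of $m\geq2$ projects, positive integer costs $c(p)$ and a budget limit~$b$. The largest cost is $\cmax$. For any vector $x\in\mathbb{R}^{\Proj}$ and set $P\subseteq\Proj$ we write $x(P)=\sum_{p\in P}x(p)$. An allocation $\pi\subseteq\Proj$ is \emph{feasible} if $c(\pi)\leq b$, and \emph{exhaustive} if it is feasible and no proper superset is. These allocations form the sets $\Alloc(I)$ and $\AllocEx(I)$. In a \emph{unit-cost} instance all costs are~$1$ and the budget limit is an integer~$k$.

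A \emph{profile} $\prof$ is a nonempty finite sequence of ballots $A\subseteq\Proj$, and $\oplus$ denotes concatenation. The \emph{approval score} of a project is the number of ballots containing it. A \emph{rule} $F$ assigns to every instance and profile a nonempty set $F(I,\prof)\subseteq\Alloc(I)$.

The \emph{greedy outcome} of a ranking of the projects is obtained by going down the ranking and funding every project that still fits. It is exhaustive. The \emph{greedy cost approval rule} $\greedy$ returns the greedy outcomes of all rankings compatible with the approval scores. We call a vector $z\in\mathbb{R}^{\Proj}$ \emph{generic} if its coordinates are distinct, and then write $G(z)$ for the greedy outcome of the ranking by decreasing~$z$.

\subsection{Approximate Truth-Tracking}

\begin{definition}[Maximum likelihood estimator]
A noise model specifies, for every instance $I$, a nonempty set $\Theta\subseteq\Alloc(I)$ of possible ground truths and a distribution $\prob(\cdot\mid\pi)$ over ballots for each $\pi\in\Theta$. Its MLE returns the allocations $\pi\in\Theta$ that maximise $\prod_{A\in\prof}\prob(A\mid\pi)$.
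\end{definition}

\noindent
\citet{RE23} work with $\Theta=\Alloc(I)$ and $\Theta=\AllocEx(I)$. Our lower bounds hold for every choice of~$\Theta$, and allow ballots of probability zero.

A rule $F$ satisfies \emph{weak reinforcement} if $F(I,\prof)=F(I,\prof')$ always implies $F(I,\prof\oplus\prof')=F(I,\prof)$. Every MLE has this property \citep{CS05,RE23}.

\begin{definition}[Shortfall]
The shortfall of a rule $F$ with respect to a rule $F'$ on an instance $I$ and a profile $\prof$ is
\[
\max_{\pi\in F(I,\prof)}\ \min_{\pi'\in F'(I,\prof)}\ \frac{c(\pi'\setminus\pi)}{\cmax}.
\]
The shortfall on $I$ is the maximum of this quantity over all profiles.
\end{definition}

\noindent
We have to take all outcomes of $F$ into account, since the rule that always returns every allocation is an MLE. Counting only the projects that are lost is harmless when $F'$ is the greedy rule. Indeed, if $\pi'$ is exhaustive then $\pi'=\Proj$ or $c(\pi')>b-\cmax$, so every feasible $\pi$ satisfies
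\begin{equation}\label{eq:sym}
c(\pi\setminus\pi')\leq c(\pi'\setminus\pi)+\cmax.
\end{equation}

As far as weak reinforcement is concerned, the failure of the greedy rule really is a matter of rounding.

\begin{proposition}\label{prop:wr}
There is a rule that satisfies weak reinforcement and has shortfall less than $2$ with respect to $\greedy$ on every instance.
\end{proposition}

\begin{proof}
Return $\{\Proj\}$ if $c(\Proj)\leq b$, and $\{\emptyset\}$ if $b<\cmax$. Otherwise, rank the projects by approval score, breaking ties in a fixed order. Let $T$ be the longest prefix costing at most $b-\cmax$, let $p$ be the next project, and return $\{T,T\cup\{p\}\}$. Both sets are feasible. The greedy outcome of the same ranking contains $T$, and $c(T)>b-2\cmax$, which bounds the shortfall.

The output determines $T$ and $p$. A profile produces this output exactly when it ranks the projects of $T$ first and $p$ next. This is a system of weak and strict inequalities between approval scores, and is preserved by concatenation.
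\end{proof}

\section{Proportional PB Rules}

For the proportional rules nothing like Proposition~\ref{prop:wr} is true. We only need their definitions for unit-cost instances. Both rules return the results of all ways of breaking ties.

\begin{definition}[Sequential Phragm\'en]
Voters start without money and earn it at unit rate. As soon as the supporters of an unfunded project hold one unit in total, they spend it on that project. The process ends when $k$ projects are funded or no approved project remains.
\end{definition}

\begin{definition}[MES]
The budget is divided equally among the voters. The price of an unfunded project is the least $\alpha$ such that $\sum_i\min(b_i,\alpha)\geq1$, where $i$ ranges over its supporters and $b_i$ is the money that $i$ has left. As long as some project has a price, one of lowest price $\alpha$ is funded and each supporter $i$ pays $\min(b_i,\alpha)$.
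\end{definition}

\noindent
This is the unit-cost form of MES \citep{PPS21} for every satisfaction function under which the value of a project depends only on its cost.

Neither rule is affected by reordering or replicating the electorate. We may therefore run them on \emph{weighted profiles}, which give each ballot a nonnegative rational weight. Our plan is to construct many profiles on which all projects but one are tied at a common price~$\rho$. Mixing two such profiles breaks the tie, and the next lemma lets us break it against any rule satisfying weak reinforcement.

\begin{lemma}\label{lem:mix}
Let $F$ satisfy weak reinforcement. Fix an instance $I$, a set $Q\subseteq\Proj$, and a set $Z(\pi)\subseteq Q$ for every $\pi\in\Alloc(I)$. Let $J,J'$ be nonempty open intervals of positive numbers, and let a weighted profile $\prof(\rho,u)$ be given for all rational $\rho\in J$ and $u\in(J')^Q$. Then there are a profile $\profB$, proportional to the average of some $\prof(\rho,u)$ and $\prof(\rho',u')$, and an allocation $\pi\in F(I,\profB)$, such that the numbers
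\[
\bar\rho_p=\frac{\rho u_p+\rho'u'_p}{u_p+u'_p}
\]
are strictly smaller on $Z(\pi)$ than on $Q\setminus Z(\pi)$.
\end{lemma}

\begin{proof}
If a product of $s$ sufficiently large finite sets is coloured with $\chi$ colours, then it contains a monochromatic product of two-element sets. This follows by induction on~$s$. Keep $\chi+1$ elements of the last factor. For every point in the product of the other factors, two of these elements give the same colour. Recolour the point by that pair and that colour, and apply the induction hypothesis.

Choose sufficiently large finite sets of rational values for $\rho$ and for each $u_p$. Multiply all the resulting weighted profiles by a common denominator and order their voters arbitrarily. Colour $(\rho,u)$ by the output of $F$ on its profile. Take a monochromatic product of pairs, and let $\pi$ belong to the common output.

Let $\rho<\rho'$ be the two values of the first coordinate. Let $u'$ take the smaller value in every coordinate, and let $u$ take the larger value exactly on $Z(\pi)$. By weak reinforcement, $\pi$ wins on the concatenation $\profB$ of the two profiles. The number $\bar\rho_p$ equals $(\rho+\rho')/2$ outside $Z(\pi)$ and is smaller on $Z(\pi)$.
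\end{proof}

\begin{theorem}\label{thm:prop}
Let $k\geq3$ and let $F$ be an MLE, or any other rule satisfying weak reinforcement. Consider unit-cost instances with budget limit~$k$.
\begin{enumerate}
\item[(a)] With $2k$ projects, there is a profile on which Sequential Phragm\'en has a unique outcome, of size $k$, and some outcome of $F$ shares at most one project with it.
\item[(b)] With $(k-2)(k+1)+1$ projects, there is a profile on which MES has a unique outcome, of size $k-1$, and some outcome of $F$ shares at most one project with it.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a project $p_0$ and let $Q=\Proj\setminus\{p_0\}$. In both parts we apply Lemma~\ref{lem:mix} and run the rule on the average of the two weighted profiles. A bar over a weight denotes its average over these two profiles.

(a) Let $Z(\pi)$ consist of $k-1$ projects of $Q\setminus\pi$. Put $J=(2,2+\frac1{6k})$ and $J'=(\frac12,\frac12+\frac1{6k})$, so that $x_p=\rho u_p-1$ lies in $(0,\frac1{2k})$. In $\prof(\rho,u)$, give weight $x_p$ to the ballot $\{p_0,p\}$ and weight $u_p-x_p$ to the ballot $\{p\}$, for each $p\in Q$. Give weight $1-\sum_p x_p$ to the ballot $\{p_0\}$. All these weights are positive.

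Project $p_0$ has support $1$ and all others have less, so $p_0$ is funded first, at time~$1$. The other projects have pairwise disjoint sets of supporters. Those of $p$ hold $\bar u_pt-\bar x_p$ at time $t\geq1$, and so reach one unit at time $(1+\bar x_p)/\bar u_p=\bar\rho_p$. The outcome is therefore $\{p_0\}\cup Z(\pi)$.

(b) Split $Q$ into $k-2$ groups of $k+1$ projects, and let $Z(\pi)$ contain one project outside $\pi$ from each group. Put $\beta=\frac{k-2}{k-1}$ and $J=J'=(\sqrt\beta,1)$. Each group has two blocks of voters of its own. The first has weight $1$ and approves $p_0$. The second has weight $\frac1{k-2}$ and does not approve $p_0$. A project $p$ of the group is approved by arbitrary parts of these blocks, of respective weights
\[
x_p=\frac{1-\rho y_p}{\beta}\qquad\text{and}\qquad y_p=\frac{u_p}{k-2}.
\]
This is possible because $\frac1{k-1}<\rho y_p<\frac1{k-2}$, and hence $0<x_p<1$. Further voters of weight~$1$ approve only $p_0$. The total weight is $k$, so each unit of weight starts with one unit of money.

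Project $p_0$ has support $k-1\geq2$ and all others have support less than~$2$. Thus $p_0$ is funded first, which leaves its supporters with $\beta$ per unit of weight. Since $\beta\bar x_p+\bar\rho_p\bar y_p=1$ and $\beta<\bar\rho_p<1$, the price of $p$ is now $\bar\rho_p$. The voters of a group hold $\beta+\frac1{k-2}<2$ in total. They therefore fund exactly one project, the one of lowest price in their group. The outcome is again $\{p_0\}\cup Z(\pi)$.
\end{proof}

\noindent
In neither part can ``at most one project'' be replaced by ``no project''. On unit-cost instances, $\greedy$ is an MLE with $\Theta=\AllocEx(I)$ \citep{RE23}. Each of its outcomes contains a project of maximum approval score, and that project can be the first choice of either proportional rule whenever that rule funds anything.

\section{The Greedy Cost Approval Rule}

We now come to our main result. All shortfalls in this section are with respect to $\greedy$.

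\subsection{A Logarithmic Lower Bound}

Let $I_{m,q}$ be the instance with $\lceil m/2\rceil$ \emph{cheap} projects of cost $q$, with $\lfloor m/2\rfloor$ \emph{expensive} projects of cost $q+1$, and with $b=\lfloor c(\Proj)/2\rfloor$. Call a profile \emph{simple} if all ballots are singletons and the approval scores are positive and distinct.

\begin{theorem}\label{thm:lower}
Let $m$ be sufficiently large and let $q$ be an integer with $\log m\leq q\leq m^{1/1000}$. Every MLE has shortfall greater than $(\log m)/3000$ on $I_{m,q}$ and some simple profile.
\end{theorem}

\noindent
The idea is as follows. Near a complete tie, an MLE maximises a linear function over vectors that all have the same coordinate sum. The divisible greedy rule keeps this sum constant by funding one project in part. An MLE has only one vector per allocation, which is too few to record which project that is. We will deduce that it behaves, most of the time, as if it selected whole projects of \emph{exactly} constant total weight, for some weights of its own. Following the greedy rule on few projects then forces the ratio between the weights of cheap and expensive projects to be a fraction with small terms. Following it on many projects forces that ratio to be very close to $q/(q+1)$. These requirements conflict.

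Suppose, for the rest of this subsection, that an MLE $F$ violates the theorem. Put $d=\lfloor(\log m)/1000\rfloor$. We take $m$ large throughout, and all implied constants are absolute. By~\eqref{eq:sym}, every winner $\pi$ on a simple profile with score vector $z$ satisfies
\begin{equation}\label{eq:close}
|\pi\sd G(z)|\leq\Bigl(\frac{2\log m}{3000}+1\Bigr)\frac{q+1}{q}\leq d-1.
\end{equation}
We will use that $\binom nj=O(2^n/\sqrt n)$ for all $j$, and that $\binom nj=\Omega(2^n/\sqrt n)$ if $|j-n/2|=O(\sqrt n)$.

\subsubsection{The Polytope of Log-Likelihoods}

\begin{lemma}\label{lem:polytope}
There is a nonempty finite set $V\subseteq\mathbb{R}^{\Proj}$, with an allocation $\pi_v$ for each $v\in V$, such that:
\begin{enumerate}
\item[(a)] all vectors in $V$ have the same coordinate sum;
\item[(b)] every $v\in V$ is the unique maximiser of $\ip z\cdot$ over $V$ for some generic $z$;
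\item[(c)] whenever $z$ is generic and $v$ is its unique maximiser, $|\pi_v\sd G(z)|\leq d-1$;
\item[(d)] $|V|=O(d\,2^m/\sqrt m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\prof_0$ contain every singleton ballot once. Suppose that all ground truths have likelihood zero on $\prof_0$. Then they all win on every simple profile, so by~\eqref{eq:close} any two greedy outcomes differ in fewer than $2d$ projects. But a greedy outcome has at least $m/3$ projects, and consists of a prefix of cost at most $c(\Proj)/2$ and at most one further project. The outcomes of two opposite rankings thus share at most two projects, a contradiction.

Hence each $\pi\in F(I_{m,q},\prof_0)$ has a finite vector $(\ln\prob(\{p\}\mid\pi))_{p\in\Proj}$. Let $V$ be the set of vertices of the convex hull of these vectors, and let $\pi_v$ be a winner on $\prof_0$ with vector~$v$. The coordinate sum is the log-likelihood of $\prof_0$, which gives~(a). Part~(b) holds for the vertices of any polytope.

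For~(c), a small perturbation lets us assume that $z$ is rational. For small rational $\eta>0$, take a simple profile with scores proportional to $\mathbf{1}+\eta z$. Its winners are those winners on $\prof_0$ whose vectors maximise $\ip z\cdot$. So $\pi_v$ wins, and~\eqref{eq:close} applies.

Finally, the allocations $\pi_v$ are distinct, and by~(b) and~(c) their costs lie in the interval $(b-d(q+1),b]$. Once the expensive projects of such an allocation are chosen, at most $2d$ values remain for its number of cheap projects. This gives~(d).
\end{proof}

\noindent
We explore $V$ one coordinate at a time. Initially all its vectors are \emph{survivors}. A \emph{step} picks a project $p$ that has not been picked before and either \emph{raises} it, keeping only the survivors with the largest $p$-coordinate, or \emph{lowers} it, keeping only those with the smallest. The step is \emph{idle} if all current survivors have the same $p$-coordinate.

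A \emph{state} is a sequence of steps. We write $T$ for its raised projects, $S$ for its unpicked projects, and $U$ for its nonempty set of survivors. Its \emph{imbalance} is
\[
\iota=c(T)+c(S)/2-b.
\]
Initially $|\iota|\leq\frac12$, and a step on $p$ changes $\iota$ by $\pm c(p)/2$. A state is \emph{safe} if $|S|\geq10d$ and $|\iota|\leq q|S|/10$. To \emph{process} a set $X\subseteq S$ with \emph{pattern} $Y\subseteq X$ is to go through $X$ in a fixed order, raising the projects of $Y$ and lowering the others.

\begin{lemma}\label{lem:steps}
The following statements hold.
\begin{enumerate}
\item[(a)] A safe state contains at most $2d$ idle steps.
\item[(b)] Fix a state and a set $X\subseteq S$. If all patterns in a family $\Fam$ lead to safe states, then at least $2^{-2d}|\Fam|$ of them lead to pairwise disjoint sets of survivors.
\item[(c)] If a state has $|\iota|\leq q\sqrt m$ and $X\subseteq S$ has at least $3m/4$ projects, then $\Omega(2^{|X|}/\sqrt m)$ patterns lead to states with $|\iota|\leq q$.
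\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider first any state with $|\iota|\leq c(S)/2$, that is, with $c(T)\leq b\leq c(T\cup S)$. We claim that every survivor $v$ satisfies
\begin{equation}\label{eq:follow}
|(\pi_v\setminus S)\sd T|\leq d.
\end{equation}
Let $p_1,\dots,p_t$ be the picked projects in order, let $z_v$ be given by Lemma~\ref{lem:polytope}(b), and put
\[
z=\sum_{i=1}^t\pm\eta^i\mathbf{1}_{\{p_i\}}+\eta^{t+1}z_v,
\]
with positive signs for the raised projects. For small $\eta>0$, this vector is generic, has $v$ as its unique maximiser, and ranks $T$ above $S$ above the lowered projects. Thus $G(z)$ contains $T$. It contains at most one lowered project, because less than $q+1$ of the budget is left after going through~$S$. Lemma~\ref{lem:polytope}(c) now gives~\eqref{eq:follow}.

Suppose that a safe state has $2d+1$ idle steps, and reverse the direction of exactly these steps. The survivors do not change. The imbalance changes by at most $(2d+1)(q+1)\leq4dq\leq\frac25q|S|$, so both states have $|\iota|\leq c(S)/2$. Their sets of raised projects differ in $2d+1$ elements, which contradicts~\eqref{eq:follow}.

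(b) Suppose that a vector $v$ survives under two patterns. By induction, the two runs have the same survivors after every step: an idle step changes nothing, and at any other step $v$ can survive only one of the two directions. So the patterns give the same set of survivors, and they differ only at idle steps. By~(a), each set of survivors arises from at most $2^{2d}$ patterns of $\Fam$.

(c) Choose the pattern uniformly at random. By Chebyshev's inequality, with probability at least $3/4$ the expensive projects change the imbalance by at most $(q+1)\sqrt m$. There are $n\geq m/4$ cheap projects in $X$, and raising one more of them adds $q$ to the imbalance. So in this event, raising a suitable number $n/2\pm O(\sqrt m)$ of them gives $|\iota|\leq q$. Exactly that number is raised with probability $\Omega(1/\sqrt m)$.
\end{proof}

\subsubsection{Extracting Weights}

Lemma~\ref{lem:steps} says that there are always many survivors, while Lemma~\ref{lem:polytope}(d) says that there are few vectors to spare. As a result, we can find a state in which every coordinate is almost two-valued. Put $\varepsilon=m^{-1/3}$.

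\begin{lemma}\label{lem:twovalued}
There is a state with at most $\sqrt m$ steps, with $|\iota|\leq q\sqrt m$ and $|U|=O(d\,2^{|S|}/\sqrt m)$, that has the following property. For every $p\in S$, at most $\varepsilon|U|$ survivors have a $p$-coordinate strictly between its minimum and its maximum over~$U$.
\end{lemma}

\begin{proof}
Start from the empty state. As long as some step keeps at most a fraction $(1-\varepsilon)/2$ of the survivors, take such a step. After $t\leq\sqrt m$ steps we have $|\iota|\leq q\sqrt m$ and
\[
|U|\leq(1-\varepsilon)^t\,2^{-t}|V|=O\bigl((1-\varepsilon)^t\,d\,2^{|S|}/\sqrt m\bigr).
\]
Now apply parts~(c) and~(b) of Lemma~\ref{lem:steps} to a set $X$ containing all but $10d$ projects of~$S$. This gives $|U|=\Omega(2^{|S|-12d}/\sqrt m)$. The two bounds contradict each other for $t=\lfloor\sqrt m\rfloor$, since then $(1-\varepsilon)^t\leq\exp(1-m^{1/6})$ while $d\,2^{12d}\leq m$.

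The procedure therefore stops earlier. At that point, each nonconstant coordinate attains its maximum on more than $(1-\varepsilon)|U|/2$ survivors, and likewise its minimum.
\end{proof}

\noindent
From now on, $S$ and $U$ refer to this state. For $p\in S$, let $l(p)$ be the minimum of the $p$-coordinate over $U$, and let $l(p)+w(p)$ be its maximum. We call $w(p)\geq0$ the \emph{weight} of~$p$. At most $2d$ projects have weight zero, as otherwise lowering $2d+1$ of them would contradict Lemma~\ref{lem:steps}(a). The next lemma turns approximate equalities between costs into exact equalities between weights.

\begin{lemma}\label{lem:exact}
Let $X,H\subseteq S$ be disjoint, with $|X|\leq m^{1/100}$ and $|H|=10d$. Let $\Fam_1$ and $\Fam_2$ each consist of at least $m^{-1/10}2^{|X|}$ subsets $Y\subseteq X$, all satisfying $|c(Y)-c(X)/2|\leq q$. Then there are $Y_i\in\Fam_i$ and $Z_i\subseteq X\cup H$, for $i=1,2$, such that
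\[
|Y_i\sd Z_i|\leq12d\qquad\text{and}\qquad w(Z_1)=w(Z_2).
\]
\end{lemma}

\begin{proof}
Let $M=X\cup H$. Call $v\in U$ \emph{sharp} if $v(p)\in\{l(p),l(p)+w(p)\}$ for every $p\in M$. By Lemma~\ref{lem:twovalued}, only $O(\varepsilon|M|d\,2^{|S|}/\sqrt m)$ vectors of $U$ are not sharp.

Process $S\setminus M$. By Lemma~\ref{lem:steps}, we can reach $\Omega(2^{|S|-|M|-2d}/\sqrt m)$ states that have $|\iota|\leq q$ and pairwise disjoint sets of survivors. In one of these sets, say $U'$, the number of vectors that are not sharp is at most
\[
O\bigl(\varepsilon|M|d\,2^{|M|+2d}\bigr)=2^{|X|-2d}\cdot O\bigl(\varepsilon|M|d\,2^{14d}\bigr)<m^{-1/10}\,2^{|X|-2d}.
\]
The last inequality holds because $\varepsilon|M|2^{14d}=O(m^{-1/3+0.01+0.014})$.

From that state, process $X$ with the patterns of $\Fam_i$. Each resulting state has $|\iota|\leq2q$ and $10d$ unpicked projects, so it is safe. Lemma~\ref{lem:steps}(b) gives at least $m^{-1/10}2^{|X|-2d}$ disjoint nonempty subsets of $U'$. Hence some pattern $Y_i\in\Fam_i$ has a sharp survivor $v_i$. Let $Z_i=\{p\in M\mid v_i(p)>l(p)\}$.

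The vectors $v_1$ and $v_2$ belong to $U'$, so they agree outside $M$. They also have the same coordinate sum. As both are sharp, $w(Z_1)=w(Z_2)$.

Consider a step on $p\in X$ that is not idle under the pattern $Y_i$. If it raises $p$, then $v_i(p)>l(p)$, so $p\in Z_i$. If it lowers $p$, then $v_i(p)<l(p)+w(p)$, so $p\notin Z_i$ by sharpness. Thus $Y_i$ and $Z_i$ differ only on $H$ and at the idle steps, of which there are at most $2d$.
\end{proof}

\noindent
We apply this lemma three times. Note that if $|X|\leq50d$, then $2^{|X|}\leq m^{1/10}$, so each family may consist of a single set.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first show that there are few different weights. Split any $36d$ projects of $S$ into sets $Y_1$, $Y_2$ and $H$ of sizes $13d$, $13d$ and $10d$. Since $|c(Y_1)-c(Y_2)|\leq13d\leq q$, Lemma~\ref{lem:exact} applies with $X=Y_1\cup Y_2$ and $\Fam_i=\{Y_i\}$. It gives two sets of equal weight, and they are distinct because $|Y_1\sd Y_2|>24d$.

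Let $K\subseteq S$ be inclusion-maximal with the property that all its subsets have different weights. We have just shown that $|K|<36d$. By maximality, every weight $w(p)$ is a linear combination of the weights in $K$ with coefficients in $\{-1,0,1\}$. So there are at most $3^{36d}\leq m^{0.06}$ different weights. Consequently, $S$ contains a set $C_1$ of cheap projects of a common weight $w_1$ and a set $C_2$ of expensive projects of a common weight $w_2$, each of size at least $m^{0.9}$. Both weights are positive, since $m^{0.9}>2d$.

Next, choose $Y_i\subseteq C_i$ of size $25d$, and $H\subseteq C_1\setminus Y_1$ of size $10d$. As $25d\leq q$, Lemma~\ref{lem:exact} again applies with $X=Y_1\cup Y_2$ and $\Fam_i=\{Y_i\}$. The integers
\[
a_1=|Z_1\cap C_1|-|Z_2\cap C_1|\qquad\text{and}\qquad a_2=|Z_2\cap C_2|-|Z_1\cap C_2|
\]
lie between $13d-12d=d$ and $35d<q$, and satisfy $a_1w_1=a_2w_2$. So $w_1=a_2\gamma$ and $w_2=a_1\gamma$ for some $\gamma>0$. Since $q$ does not divide $a_2$, the integer $(q+1)a_2-qa_1$ is not zero. Therefore
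\begin{equation}\label{eq:gap}
|(q+1)w_1-qw_2|\geq\gamma\qquad\text{and}\qquad w_1,w_2\leq q\gamma.
\end{equation}

Finally, let $X$ consist of $2q^6$ projects from each of $C_1$ and $C_2$, and let $H$ consist of $10d$ other projects from $C_1$. Let $\Fam_1$ contain the subsets of $X$ with $q^6$ projects of each kind. Let $\Fam_2$ contain those with $q^6+q^2(q+1)$ cheap projects and $q^6-q^3$ expensive ones. All these sets cost exactly $c(X)/2$, and both families have $\Omega(2^{|X|}/q^6)$ members. As $q^6\leq m^{0.006}$, Lemma~\ref{lem:exact} applies. For the sets that it provides, \eqref{eq:gap} gives
\[
q^2\gamma\leq q^2\,|(q+1)w_1-qw_2|=|w(Y_2)-w(Y_1)|\leq24d\cdot q\gamma.
\]
This contradicts $q\geq1000d$.
\end{proof}

\noindent
The proof never uses that probabilities sum to one. The theorem therefore holds for every rule that maximises a sum $\sum_{A\in\prof}s(I,A,\pi)$ of real scores over a fixed set of feasible allocations.

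\subsection{A Matching Upper Bound}

We now show that no instance gives a lower bound of larger order, however different its costs are.

\begin{theorem}\label{thm:upper}
For every instance with $m$ projects there is a noise model, on a suitable set $\Theta\subseteq\Alloc(I)$, under which all ballots have positive probability and whose MLE has shortfall $O(\log m)$. The implied constant is absolute. If all costs exceed $\cmax/2$, one can take $\Theta=\AllocEx(I)$.
\end{theorem}

\noindent
We will maximise welfare over a set of fractional allocations. This set must be dense enough for the maximiser to stay near the greedy outcome. It must also be sparse, for two reasons. Distinct members have to round to distinct allocations, and the scores have to be normalised into probabilities, which is the difficulty stressed by \citet{RE23}.

Rescale costs and budget so that $\cmax=1$. A \emph{fractional allocation} is a vector $v$ with $0\leq v(p)\leq c(p)$ for all~$p$. Let $r=\lceil23\log(m+1)\rceil$, and for $j=0,\dots,\lceil\log m\rceil$ define
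\[
P_j=\{p\mid2^{-j-1}<c(p)\leq2^{-j}\},\qquad\Delta_j=\lceil(r+1)2^{-j}\rceil,\qquad\Delta=\sum_j\Delta_j=O(\log m).
\]
Call the class $P_j$ \emph{large} if $c(P_j)\geq2\Delta_j$, and let $L$ be the union of the large classes. Projects in no class cost at most $1/m$ each, so $c(\Proj\setminus L)\leq2\Delta+1$. If $L$ is empty or $b<\Delta$, then every rule has shortfall at most $2\Delta+1$. We assume that neither is the case, and from now on $j$ ranges over the large classes.

The \emph{levels} of $P_j$ are the integers in $[\Delta_j,c(P_j)-\Delta_j]$. Given a ranking, let $y_j(t)$ be the fractional allocation that funds the projects of $P_j$ in order until exactly $t$ has been spent.

\subsubsection{The Noise Model}

\begin{lemma}\label{lem:code}
For every level $\ell$ of a large class $P_j$ there is a set $\Range_{j,\ell}$ of fractional allocations on $P_j$, each spending $\ell$ and funding at most one project in part, such that:
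\begin{enumerate}
\item[(a)] the sets of projects fully funded by two distinct members differ in at least seven projects;
\item[(b)] for every ranking, some member $v$ satisfies $y_j(\ell-\Delta_j)\leq v\leq y_j(\ell+\Delta_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider all fractional allocations on $P_j$ that spend $\ell$ and fund at most one project in part. Call two of them neighbours if their fully funded sets differ in at most six projects. Each is determined by its fully funded set and its partly funded project, if any. So each has at most $\Gamma=(m+1)^7$ neighbours, counting itself. Give them independent uniform priorities in $[0,1]$, and keep those whose priority is the highest in their neighbourhood. Then~(a) holds almost surely.

Fix a ranking of $P_j$. Let $T$ be its shortest prefix of cost at least $\ell-\Delta_j$, and let $X$ be the next $r$ projects. These exist and satisfy $c(T\cup X)\leq\ell$, because $(r+1)2^{-j}\leq\Delta_j$. For each $Y\subseteq X$, fund the projects in order, skipping $Y$, until $\ell$ has been spent. As $c(Y)\leq\Delta_j$, this gives $2^r$ distinct vectors satisfying the inequalities in~(b).

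Among these we can successively pick at least $2^r/\Gamma^2\geq m^2\Gamma$ with disjoint neighbourhoods. They are kept independently, each with probability at least $1/\Gamma$. The probability that none is kept is at most $\exp(-m^2)<1/m!$. A union bound over rankings completes the proof.
\end{proof}

\noindent
Let $B=\min\{\lfloor b\rfloor,\sum_j(\lfloor c(P_j)\rfloor-\Delta_j)\}$. Then $B\geq\sum_j\Delta_j$ and
\begin{equation}\label{eq:B}
B\geq\min\{b,c(L)\}-2\Delta.
\end{equation}
Let $\Range$ be the set of all sums $v=\sum_jv_j$ with $v_j\in\Range_{j,\ell_j}$, where the levels $\ell_j$ add up to~$B$. It is nonempty. For $v\in\Range$, let $\pi_v$ be the set of fully funded projects, which is feasible, and let $A_v$ be the set of projects that receive any money.

\begin{lemma}\label{lem:noise}
If $v,v'\in\Range$ are distinct, then $\pi_v\neq\pi_{v'}$ and $v'(A_v)<B$. Moreover, there are positive distributions $(\prob_v)_{v\in\Range}$ over ballots such that, on every profile with score vector $z$, the maximisers of $\prod_{A\in\prof}\prob_v(A)$ are the maximisers of $\ip zv$.
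\end{lemma}

\begin{proof}
The cost of $\pi_v\cap P_j$ lies in $(\ell_j-1,\ell_j]$. So $\pi_v$ determines the levels, and then it determines $v$ by Lemma~\ref{lem:code}(a).

Suppose that $v'(A_v)=B$, that is, $A_{v'}\subseteq A_v$. Then
\[
\ell'_j\leq c(A_{v'}\cap P_j)\leq c(A_v\cap P_j)<\ell_j+2^{-j}
\]
for all $j$. Hence $\ell'_j\leq\ell_j$, with equality because the totals agree. It follows that $(A_v\setminus A_{v'})\cap P_j$ costs less than $2^{-j}$ and so contains at most one project. The fully funded sets thus differ in at most three projects of each class, and $v=v'$.

We look for distributions of the form
\[
\prob_v(A)=\omega(A)\,\lambda^{v(A)-B},\qquad\lambda>1,\quad\omega(A)>0.
\]
Their likelihood is $\lambda^{\ip zv}$ times a positive factor independent of $v$, as required. Set $\omega(A)=1/\lambda$ for every ballot not of the form $A_{v'}$. The conditions $\sum_A\prob_v(A)=1$ are then a square linear system in the unknowns $\omega(A_{v'})$, with matrix entries $\lambda^{v(A_{v'})-B}$. As $\lambda\to\infty$, the matrix tends to the identity and the right-hand side to the all-ones vector. For large $\lambda$ the system thus has a positive solution.
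\end{proof}

\subsubsection{Closeness to the Greedy Outcome}

\begin{lemma}\label{lem:prox}
Let $z\in\mathbb{R}^{\Proj}$, and let $v$ maximise $\ip z\cdot$ over $\Range$. Then some ranking compatible with $z$ has a greedy outcome $G$ with $c(G\setminus\pi_v)\leq11\Delta+4$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:noise}, adding a small positive multiple of $\mathbf{1}_{A_v}$ to $z$ makes $v$ the unique maximiser. After a still smaller perturbation, we may thus assume that $z$ is generic. Write $v=\sum_jv_j$, with levels $\ell_j$. Let $y$ fund the projects of $L$ in order of $z$ until $B$ has been spent, so that $y=\sum_jy_j(t_j)$ with $t_j=y(P_j)$.

All members of $\Range$ spend the same amount. We may therefore shift $z$ so that it is zero on the last project receiving money in~$y$. The number $\varphi_j(t)=\ip z{y_j(t)}$ is the best score obtainable by spending $t$ on $P_j$. It increases strictly for $t\leq t_j-1$ and decreases strictly for $t\geq t_j+1$.

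We first compare the amounts spent on the classes. Let $\ell$ be an integer with $t_j+\Delta_j\leq\ell\leq\ell_j-2\Delta_j$. It is a level, and Lemma~\ref{lem:code}(b) gives $v'\in\Range_{j,\ell}$ with $y_j(t_j)\leq v'\leq y_j(\ell+\Delta_j)$. The vector $y_j(\ell+\Delta_j)-v'$ is supported on projects with $z\leq0$, so
\[
\ip z{v'}\geq\varphi_j(\ell+\Delta_j)>\varphi_j(\ell_j)\geq\ip z{v_j}.
\]
Symmetrically, if $\ell_j+2\Delta_j\leq\ell\leq t_j-\Delta_j$, then some $v'\in\Range_{j,\ell}$ has score at least $\varphi_j(\ell-\Delta_j)>\ip z{v_j}$. So a class with $|\ell_j-t_j|\geq3\Delta_j$ can strictly improve its score while moving its level towards $t_j$ by any integer in
\[
\bigl[\,2\Delta_j,\ \lfloor|\ell_j-t_j|\rfloor-\Delta_j\,\bigr].
\]
Let $E=\sum_j\max(\ell_j-t_j,0)=\sum_j\max(t_j-\ell_j,0)$. Over the classes with $\ell_j-t_j\geq3\Delta_j$, the lower ends of these intervals sum to at most $2\Delta$, and the upper ends to at least $E-3\Delta$. The same holds for the classes with $t_j-\ell_j\geq3\Delta_j$. If $E\geq5\Delta$, we could therefore transfer exactly $2\Delta$ from the former to the latter and improve on~$v$. Hence $E<5\Delta$.

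We next look inside a class. Let $\alpha$ be the $z$-value of the first project of $P_j$ not fully funded by $y_j(\ell_j-\Delta_j)$. Let $\theta$ and $\alpha'$ be the values of the last projects receiving money in $y_j(\ell_j)$ and $y_j(\ell_j+\Delta_j)$, respectively. Then $\alpha\geq\theta\geq\alpha'$, and $\alpha>\alpha'$ since no project costs as much as $2\Delta_j$. The vector given by Lemma~\ref{lem:code}(b) at level $\ell_j$ is obtained from $y_j(\ell_j)$ by moving at most $\Delta_j$ from projects of value at most $\alpha$ to projects of value at least $\alpha'$. It loses at most $\Delta_j(\alpha-\alpha')$ in score.

Suppose that $v_j$ is obtained from $y_j(\ell_j)$ by moving a total amount~$h$. This money leaves projects of value at least $\theta$, and all but $\Delta_j$ of it leaves projects of value at least $\alpha$. It goes to projects of value at most $\theta$, and all but $\Delta_j$ of it goes to projects of value at most $\alpha'$. The loss is thus at least $(h-\Delta_j)(\alpha-\alpha')$. As $v_j$ is optimal in $\Range_{j,\ell_j}$, we get $h\leq2\Delta_j$. Together with the bound on $E$, this yields
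\[
\sum_p\max(y(p)-v(p),0)\leq7\Delta.
\]

It remains to account for rounding. Passing from $v$ to $\pi_v$ removes at most $\sum_j2^{-j}\leq2$. The outcome $G=G(z)$ consists of a prefix of the ranking and further projects of total cost less than~$1$. The part of this prefix outside $L$ costs at most $2\Delta+1$. The part inside $L$ is a prefix of $L$, and by~\eqref{eq:B} its cost exceeds what $y$ spends on it by at most $2\Delta$. In total, $c(G\setminus\pi_v)\leq7\Delta+2+1+(2\Delta+1)+2\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Theta=\{\pi_v\mid v\in\Range\}$ and $\prob(\cdot\mid\pi_v)=\prob_v$. By Lemmas~\ref{lem:noise} and~\ref{lem:prox}, the MLE has shortfall at most $\delta=11\Delta+4$.

Now suppose that all costs exceed $1/2$, so that $P_0=\Proj$ is the only large class. If $B<\lfloor b\rfloor$, then $b>c(\Proj)-\Delta$. Every exhaustive allocation then omits projects costing at most $\Delta+1$ in total, and any positive noise model on $\AllocEx(I)$ will do. Otherwise $b-c(\pi_v)<2$, so each $\pi_v$ extends to an exhaustive allocation $\pi_v^+$ by adding at most three projects. These extensions are distinct by Lemma~\ref{lem:code}(a).

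Define a map $g$ from $\AllocEx(I)$ onto $\Range$ as follows. Put $g(\pi_v^+)=v$. Any other exhaustive $\pi$ equals $G(z)$ for a generic $z$ that ranks its projects first, and we let $g(\pi)$ be a maximiser for this~$z$. In both cases $c(\pi_{g(\pi)}\setminus\pi)\leq\delta+1$, by Lemma~\ref{lem:prox} and~\eqref{eq:sym}.

Set $\prob(\cdot\mid\pi)=\prob_{g(\pi)}$. If $\pi$ wins on a profile with score vector $z$, then $g(\pi)$ maximises $\ip z\cdot$ over $\Range$, because $g$ is onto. So some greedy outcome $G$ satisfies
\[
c(G\setminus\pi)\leq c(G\setminus\pi_{g(\pi)})+c(\pi_{g(\pi)}\setminus\pi)\leq2\delta+1.\qedhere
\]
\end{proof}

\noindent
One can also arrange that $\Theta=\Alloc(I)$, by letting all additional ground truths generate only the empty ballot. The bound then holds on every profile that contains a nonempty ballot. For exhaustive ground truths, our two theorems show that the positive result for unit costs does not survive even a small variation in costs.

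\begin{corollary}\label{cor:tight}
Fix $1<\kappa<2$ and let the possible ground truths be the exhaustive allocations. Over instances with $m$ projects whose costs differ by a factor of at most $\kappa$, the worst-case shortfall of the best MLE with respect to $\greedy$ is of order exactly $\log m$.
\end{corollary}

\section{Conclusion}

We have measured how far three PB rules are from being MLEs. Table~\ref{tab:results} collects the answers. Although all three violate the same axiom, they behave very differently. Sequential Phragm\'en and MES cannot be followed beyond their first project. The greedy rule can be followed up to an amount that is logarithmic in the number of projects, and no better.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
\textbf{Rule} & \textbf{Costs} & \textbf{Weak reinforcement} & \textbf{MLE}\\
\midrule
Greedy & unit & $0$ & $0$\\
Greedy & ratio at most $\kappa\in(1,2)$ & $<2$ & $\Theta(\log m)$\\
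Greedy & arbitrary & $<2$ & $\Theta(\log m)$\\
Sequential Phragm\'en & unit & $k-1$ & $k-1$\\
MES & unit & $k-2$ or $k-1$ & $k-2$ or $k-1$\\
\bottomrule
\end{tabular}
\caption{The shortfall that can be guaranteed by a rule satisfying weak reinforcement, and by an MLE with a freely chosen set of ground truths. The first row is due to \citet{RE23}. In the last two rows, the budget limit is $k\geq3$ and the number of projects is unrestricted.}
\label{tab:results}
\end{table}

Our bounds for the greedy rule are asymptotic, and their constants are far apart, so they say little about elections of realistic size. The noise model in the upper bound comes from an existence argument, and we do not claim that it describes real voters or that its MLE is easy to compute. It would be useful to know whether a natural noise model achieves logarithmic shortfall. We also leave open whether the upper bound holds for arbitrary costs when the possible ground truths must be exactly the exhaustive allocations.

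\end{document}
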